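# Thompson Sampling over All Computable Environments Can Resample Arbitrarily Rarely

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long Thompson sampling may follow one sample in general reinforcement learning. Over the class of all computable environments there is no limit. For every prior, and every computable discount function and resampling schedule, the agent is asymptotically optimal in mean if and only if it resamples boundedly often per effective horizon. In that case even the largest value gap during an entire episode vanishes, however long the episodes are. The reason is that the class contains hypotheses that test one another. Smaller classes need not contain them: the optimality theorem and the Thompson sampling regret bound of Leike, Lattimore, Orseau and Hutter both fail on a class of two environments. Every countable class can be repaired by adding hypotheses of arbitrarily small prior mass.

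## 1 Introduction

A general reinforcement learner faces an unknown environment whose responses may depend on the whole past. It knows only a countable class that contains this environment. The standard choice is the class of all computable environments. One asks that the agent be *asymptotically optimal*, meaning that its value approaches the optimal value [LH11]. Bayes-optimal agents can fail this requirement [Ors13, LH15].

*Thompson sampling* [Tho33, Str00, OB10] draws an environment from the posterior, follows that environment's optimal policy for one episode, and then draws again. Leike, Lattimore, Orseau and Hutter [LLOH16] let an episode last for an $\varepsilon_t$-effective horizon, where $\varepsilon_t\to0$. They state that this agent is asymptotically optimal in mean in every countable class. They place no limit on how quickly $\varepsilon_t$ vanishes, so the agent may ignore its observations for enormous stretches of time. This suggests a question: *can Thompson sampling commit to a sample for too long, and does the answer depend on which other hypotheses it entertains?*

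In small classes it can. Example 12 gives two environments on which the agent of [LLOH16] is not asymptotically optimal in mean, and Example 15 makes its regret linear. So Theorem 4 and Corollary 15 of that paper are false as stated. Late in an episode, a false hypothesis can lead the agent to a history that the true optimal policy would have avoided, and recommend a bad action there. No sample ever tries the good action. This resembles the persistence of false beliefs two steps off the equilibrium path in games [FL06].

Our main result is that this cannot happen in the class of all computable environments. Theorem 5 determines exactly which computable schedules work in that class, and it imposes no upper limit on the length of an episode. It also gives more than convergence in mean: with probability tending to one, the agent is nearly optimal at *every* step of an episode simultaneously. As a consequence, the number of samples needed for sublinear regret in recoverable environments can grow at an arbitrarily slow computable rate (Corollary 14).

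The proof splices a false hypothesis with the truth to obtain a *tester*. The tester keeps its posterior weight if the false hypothesis does, and its optimal policy seeks out a place where the two disagree. Designing an environment to make a prescribed policy optimal is familiar from the dogmatic prior of [LH15]. Forcing exploration through a more favourable hypothesis is the principle behind optimistic agents [SH15]. The difficulty here is to do both with a computable environment that the data do not eliminate.

Resampling schedules have been studied for Markov decision processes, including rules based on visit counts [OGNJ17], doubling [TWAV18], and random resampling [XDV24]. Those works bound Bayesian regret under structural assumptions. For computable environments, a different agent is known to converge almost surely when the effective horizon is bounded [CCH19]. Our results allow unbounded horizons. The theorem of [LLOH16] is also used to prove convergence to equilibrium in unknown games [LTF16, WHLT25], and we return to this in Section 5.

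Notation is collected in Appendix A, and three auxiliary lemmas are proved in Appendix B.

## 2 Preliminaries

We use the model of [LLOH16]. At each step $t\ge1$ the agent chooses an action and receives a percept that includes a reward $r_t\in[0,1]$. Both alphabets are finite. The history before step $t$ is $x_{<t}$. A *policy* maps each history to a distribution over actions. An *environment* maps each history and action to a distribution over percepts.

We assume that there are at least two actions $\alpha,\beta$, and percepts with rewards $0$ and $1$. In the examples, all actions other than $\alpha$ behave like $\beta$, and a step *pays $p$* if its reward is $1$ with probability $p$ and $0$ otherwise.

Let $z$ be a finite continuation of a history $h$. We write $\sigma(z\mid h)$ for the product of its action probabilities under a policy $\sigma$, and $\nu(z\mid h)$ for the product of its percept probabilities under an environment $\nu$. Their product is $\nu^\sigma(z\mid h)$. This defines a distribution on continuations of every $h$, even if $h$ has probability zero. Its expectation is $\mathbb E^\sigma_\nu[\,\cdot\mid h]$.

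The discount function $\gamma_t\ge0$ is summable, and we assume $\Gamma_t:=\sum_{i\ge t}\gamma_i>0$ for all $t$. The effective horizon and the value functions are
$$
H_t(\varepsilon):=\min\{n:\Gamma_{t+n}\le\varepsilon\Gamma_t\},\qquad
V^\sigma_\nu(x_{<t}):=\frac1{\Gamma_t}\mathbb E^\sigma_\nu\Big[\sum_{i\ge t}\gamma_ir_i\,\Big|\,x_{<t}\Big],\qquad
V^*_\nu:=\sup_\sigma V^\sigma_\nu .
$$
Every environment $\nu$ has a policy $\pi^*_\nu$ that is optimal after all histories [LH14]. We fix one. Our results hold however ties are broken, including randomly or incomputably.

Let $\mathcal M$ be a countable class of environments. A *prior* $w$ is a probability distribution on $\mathcal M$ with positive weights. The posterior is $w(\nu\mid h)\propto w(\nu)\nu(h)$.

**Definition 1 (Computability).** An environment is *computable* if an algorithm approximates its percept probabilities to any requested precision, given any history and action. The class of these environments is $\mathcal M_{\rm comp}$. Whenever we discuss computability, we assume that the possible rewards are computable reals and that $\Gamma_t$ is computable from $t$ in the same sense.

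For computable $\nu$, the optimal value of a history, or of a history followed by an action, is computable. It suffices to maximize over the finitely many deterministic policies up to a time $u$ with $\Gamma_u/\Gamma_t$ small.

For $h=x_{<t}$ and $u\ge t$, let $D_u(\nu^\sigma,\rho^\sigma\mid h)$ be the total variation distance between $\nu^\sigma(\cdot\mid h)$ and $\rho^\sigma(\cdot\mid h)$ on steps $t,\dots,u-1$. The following facts are standard. Part (a) is essentially [LLOH16, Lem. 2].

**Lemma 2 (Total Variation).** *Abbreviate $D_u(h):=D_u(\nu^\sigma,\rho^\sigma\mid h)$.*

*(a) $|V^\sigma_\nu(h)-V^\sigma_\rho(h)|\le D_u(h)+\Gamma_u/\Gamma_t$.*

*(b) If $B$ is a prefix-free set of histories of length less than $u$ that extend or equal $h$, then $\sum_{b\in B}\nu^\sigma(b\mid h)D_u(b)\le2D_u(h)$.*

*(c) If $t\le s\le u$, then $D_u(h)\le D_s(h)+\mathbb E^\sigma_\nu[D_u(x_{<s})\mid h]$.*

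*Proof.* See Appendix B. ∎

## 3 Thompson Sampling Can Resample Arbitrarily Rarely

A *schedule* is a deterministic sequence $1=t_1<t_2<\cdots$. Episode $k$ is $I_k:=\{t_k,\dots,t_{k+1}-1\}$. We say that $x_{<t}$ is *in episode $k$* if $t\in I_k$. Put $h_k:=x_{<t_k}$ and $w_k:=w(\cdot\mid h_k)$.

> **Algorithm 1** (Thompson sampling policy $\pi$). For $k=1,2,\dots$:
> 1. draw $\rho_k\sim w_k$;
> 2. follow $\pi^*_{\rho_k}$ throughout $I_k$.

Averaging over the sample gives a policy in the sense of Section 2. For continuations $z$ within episode $k$,
$$
\pi(z\mid h_k)=\sum_{\rho\in\mathcal M}w_k(\rho)\,\pi^*_\rho(z\mid h_k). \tag{1}
$$
The agent of [LLOH16] uses the schedule
$$
t_{k+1}=t_k+H_{t_k}(\varepsilon_{t_k}), \tag{2}
$$
where $\varepsilon_t\in(0,1)$ decreases to zero.

**Definition 3 (Asymptotic Optimality).** The *gap* in environment $\mu$ is $g_t:=V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})$. The policy $\pi$ is *asymptotically optimal in mean* if $\mathbb E^\pi_\mu[g_t]\to0$ for every $\mu\in\mathcal M$. It is *episodewise asymptotically optimal* if, for every $\mu\in\mathcal M$,
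$$
\mathbb E^\pi_\mu\Big[\max_{t\in I_k}g_t\Big]\to0\quad\text{as }k\to\infty .
$$

**Definition 4 (Persistence).** Let $q_J:=\sup_k\Gamma_{t_{k+J}}/\Gamma_{t_k}$. The schedule is *persistent* if $q_J\to0$ as $J\to\infty$.

The sequence $q_J$ is nonincreasing and submultiplicative. Hence it either tends to zero or is identically one. It follows that a schedule is persistent exactly when the number of resampling times in $[t,t+H_t(1/2)]$ is bounded in $t$. The schedule (2) is persistent, and deleting resampling times preserves persistence.

**Theorem 5 (Thompson Sampling over All Computable Environments).** *Let $\mathcal M=\mathcal M_{\rm comp}$. For every prior and every computable schedule, the following are equivalent.*

*(i) The schedule is persistent.*

*(ii) Thompson sampling is episodewise asymptotically optimal.*

*(iii) Thompson sampling is asymptotically optimal in mean.*

Clearly (ii) implies (iii). Sections 3.1 and 3.2 show that (i) implies (ii), and Section 3.3 shows that (iii) implies (i).

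### 3.1 Surviving Environments

In this subsection $\mathcal M$ is any countable class. Fix the true environment $\mu\in\mathcal M$. Unmarked probabilities and expectations refer to Algorithm 1 run in $\mu$.

For any environment $\nu$, the likelihood ratio $L_t(\nu):=\nu(x_{<t})/\mu(x_{<t})$ is a nonnegative supermartingale. So is $Z_t:=\sum_{\nu\in\mathcal M}w(\nu)L_t(\nu)\ge w(\mu)$. Both therefore have finite limits almost surely, and this holds under any policy. We say that $\nu$ *survives* on the event
$$
S_\nu:=\{\lim_tL_t(\nu)>0\}.
$$
Since $w(\nu\mid x_{<t})=w(\nu)L_t(\nu)/Z_t$, the posterior weight of $\nu\in\mathcal M$ converges, and its limit is positive exactly on $S_\nu$. The true environment always survives. We also have
$$
\mathbb E[w_k(\nu)]\le w(\nu)/w(\mu). \tag{3}
$$

We say that random variables $Y_k$ *vanish on* an event $S$ if $Y_k\mathbf 1_S\to0$ in probability. Write
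$$
D_{k,J}(\nu,\nu';\sigma):=D_{t_{k+J}}(\nu^\sigma,\nu'^{\,\sigma}\mid h_k).
$$
The next lemma is a form of merging of opinions [BD62], which also drives the argument of [LLOH16]. It is asserted only at resampling times.

**Lemma 6 (Survivors Agree on Surviving Policies).** *For all $\nu,\nu',\rho\in\mathcal M$ and every fixed $J$, the distance $D_{k,J}(\nu,\nu';\pi^*_\rho)$ vanishes on $S_\nu\cap S_{\nu'}\cap S_\rho$.*

*Proof.* See Appendix B. ∎

We measure how badly a sample $\rho$ does during episode $k$ by
$$
m_k(\rho):=\mathbb E_\mu^{\pi^*_\rho}\Big[\max_{t\in I_k}\big(V^*_\mu-V^{\pi^*_\rho}_\mu\big)(x_{<t})\,\Big|\,h_k\Big].
$$

**Lemma 7 (Only Survivors Matter).** *If the schedule is persistent and $m_k(\rho)$ vanishes on $S_\rho$ for every $\rho\in\mathcal M$, then $\mathbb E[\max_{t\in I_k}g_t]\to0$.*

*Proof.* See Appendix B. ∎

A *splice* of $\mu$ and $\rho$ is an environment that uses the percept probabilities of $\mu$ after the histories in some set, and those of $\rho$ after all other histories.

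**Lemma 8 (Splices Survive).** *If $\nu$ is a splice of $\mu$ and $\rho$, then $S_\rho\subseteq S_\nu$ almost surely.*

*Proof.* Let $\bar\nu$ be the splice defined by the complementary set of histories. At each step one of $\nu,\bar\nu$ behaves like $\rho$ and the other like $\mu$. Hence $L_t(\nu)L_t(\bar\nu)=L_t(\rho)$. Since $L_t(\bar\nu)$ has a finite limit, $L_t(\nu)\to0$ forces $L_t(\rho)\to0$. ∎

### 3.2 Testers

Lemma 6 shows that a survivor $\rho$ predicts the results of its own policy correctly. What can still go wrong is that $\rho$ overlooks an opportunity, so that $V^*_\mu$ exceeds $V^*_\rho$ somewhere in the episode. The following lemma turns such opportunities into a disagreement along the optimal policy of a splice.

**Lemma 9 (Testers).** *Let $\mu,\rho$ be environments, let $\eta\in(0,1)$ be rational, and suppose $q_J\le\eta^2/2$. There are splices $\nu_0,\dots,\nu_J$ of $\mu$ and $\rho$ with the following property. For any $k$ and any history $h_k$, put*
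$$
X_k:=\rho^{\pi^*_\rho}\Big[\max_{t\in I_k}(V^*_\mu-V^*_\rho)(x_{<t})>3\eta\ \Big|\ h_k\Big]
$$
*and $\nu:=\nu_{k\bmod(J+1)}$. Then*
$$
X_k\le2\eta+\frac2\eta\,D_{k,J+1}(\nu,\rho;\pi^*_\nu). \tag{4}
$$
*If $\mu$, $\rho$ and the schedule are computable, then the splices can be chosen computable.*

*Proof.* We use the unnormalized values $W_\nu(x_{<t}):=\Gamma_tV^*_\nu(x_{<t})$. We write $W_\nu(ya)$ for the corresponding value of taking action $a$ after history $y$ and acting optimally afterwards.

Call the episodes $k,\dots,k+J$ the *window* of $k$, and put
$$
\zeta:=\tfrac12\eta^2\,\Gamma_{t_{k+1}} .
$$
The discount mass after the window is $\Gamma_{t_{k+J+1}}\le q_J\Gamma_{t_{k+1}}\le\zeta$. So if two environments agree from a history until the end of the window, their $W$-values at that history differ by at most $\zeta$.

*Step 1: Construction.* Choose a set of *promising* histories that includes every $y$ with $(V^*_\mu-V^*_\rho)(y)>3\eta$, and includes only histories with $(V^*_\mu-V^*_\rho)(y)>2\eta$.

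For each history $y$ in episode $k$, choose a set of *admissible* actions. It must include every $\rho$-optimal action, and include only actions $a$ with
$$
W_\rho(y)-W_\rho(ya)\le\zeta/|I_k|. \tag{5}
$$

Given $h_k$, consider the finitely many deterministic policies for episode $k$ that use only admissible actions. Choose one, $\sigma$, that maximizes to within $\eta$ the $\rho$-probability of reaching a promising history in this episode. Let $B$ be the set of histories in episode $k$ that continue $h_k$ according to $\sigma$ and are promising for the first time in the episode. The set $B$ is prefix-free, and it may equal $\{h_k\}$.

Let $p(y)$ be the probability of reaching $B$ from $y$ under $\rho^\sigma$. The policy $\pi^*_\rho$ uses only admissible actions, and over a finite horizon it is a mixture of deterministic policies that do so. Therefore
$$
p(h_k)\ge X_k-\eta. \tag{6}
$$

During the window of $k$, let $\nu$ behave like $\mu$ once the history has reached $B$, and like $\rho$ otherwise. The windows with $k\equiv i\pmod{J+1}$ are disjoint, so this rule defines a single splice $\nu_i$. Before its first window, $\nu_i$ behaves like $\rho$.

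Each of the three choices above has a positive tolerance. In the computable case, each can therefore be made by a fixed algorithm that compares rational approximations. Then $\nu_i$ is computable. The construction does not use $\pi^*_\rho$, which may be incomputable.

*Step 2: The tester's optimal policy reaches $B$.* Let $y$ be a history in episode $k$ that continues $h_k$ according to $\sigma$, has not yet reached $B$, and satisfies $p(y)\ge\eta$. We claim that $\sigma(y)$ is the only $\nu$-optimal action at $y$.

After any other action $a$, the set $B$ can no longer be reached. Then $\nu$ agrees with $\rho$ for the rest of the window, and
$$
W_\nu(ya)\le W_\rho(y)+\zeta. \tag{7}
$$

Suppose instead that we follow $\sigma$ until $B$ is reached or the episode ends, and let $y'$ be the history at that moment. Until then, $\nu$ agrees with $\rho$. Let $R$ be the discounted reward $\sum\gamma_ir_i$ collected between $y$ and $y'$. Summing (5) along the Bellman equations gives
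$$
\mathbb E^\sigma_\rho[R+W_\rho(y')\mid y]\ge W_\rho(y)-\zeta .
$$
If $y'\notin B$, then $W_\nu(y')\ge W_\rho(y')-\zeta$. If $y'\in B$, then
$$
W_\nu(y')\ge W_\mu(y')-\zeta\ge W_\rho(y')+2\eta\Gamma_{t_{k+1}}-\zeta .
$$
Since $2\eta\,p(y)\Gamma_{t_{k+1}}\ge4\zeta$, we obtain
$$
W_\nu(y\sigma(y))\ge\mathbb E^\sigma_\rho[R+W_\nu(y')\mid y]\ge W_\rho(y)-2\zeta+4\zeta .
$$
This exceeds the bound in (7), which proves the claim.

Write $\tau:=\pi^*_\nu$. Under $\rho^\sigma$, the probability of reaching $B$ after passing through a history with $p<\eta$ is at most $\eta$, as one sees by stopping at the first such history. By the claim, every other path to $B$ has the same probability under $\nu^\tau$ as under $\rho^\sigma$. Together with (6), this gives
$$
\nu^\tau(B\mid h_k)\ge X_k-2\eta. \tag{8}
$$

*Step 3: After $B$ the two environments disagree.* Let $b=x_{<t}\in B$. Since $\zeta/\Gamma_t\le\eta^2/2$,
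$$
V^\tau_\nu(b)=V^*_\nu(b)\ge V^*_\mu(b)-\tfrac12\eta^2>V^*_\rho(b)+2\eta-\tfrac12\eta^2\ge V^\tau_\rho(b)+2\eta-\tfrac12\eta^2 .
$$
Lemma 2(a) gives $D_{t_{k+J+1}}(\nu^\tau,\rho^\tau\mid b)\ge2\eta-\eta^2\ge\eta$. Now Lemma 2(b) and (8) yield
$$
\eta\,(X_k-2\eta)\le2D_{k,J+1}(\nu,\rho;\tau),
$$
which is (4). ∎

The length of the episode does not appear in (4). This is what permits arbitrarily long episodes.

*Proof of Theorem 5, (i) implies (ii).* Fix $\mu,\rho\in\mathcal M_{\rm comp}$ and a rational $\eta\in(0,1)$. By persistence there is a $J$ with $q_J\le\eta^2/2$. Let $\nu_0,\dots,\nu_J\in\mathcal M_{\rm comp}$ be the testers of Lemma 9. With $\sigma:=\pi^*_\rho$ we have
$$
V^*_\mu-V^\sigma_\mu=(V^*_\mu-V^*_\rho)+(V^\sigma_\rho-V^\sigma_\mu).
$$
We bound both terms along episode $k$ under $\mu^\sigma(\cdot\mid h_k)$.

The first term exceeds $3\eta$ somewhere in the episode with probability at most $X_k+D_{k,J+1}(\mu,\rho;\sigma)$.

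Wherever the second term exceeds $2\eta$, Lemma 2(a) shows that the conditional distance between $\mu^\sigma$ and $\rho^\sigma$ up to time $t_{k+J+1}$ is at least $\eta$. Apply Lemma 2(b) to the first such histories. It shows that this happens somewhere in the episode with probability at most $2D_{k,J+1}(\mu,\rho;\sigma)/\eta$.

Outside these two events the sum is at most $5\eta$ throughout the episode, and it is always at most $1$. Using (4),
$$
m_k(\rho)\le7\eta+\frac3\eta D_{k,J+1}(\mu,\rho;\pi^*_\rho)+\frac2\eta\sum_{i=0}^JD_{k,J+1}(\nu_i,\rho;\pi^*_{\nu_i}).
$$
By Lemma 8, all the $\nu_i$ survive on $S_\rho$. By Lemma 6, each distance on the right therefore vanishes on $S_\rho$. As $\eta$ was arbitrary, $m_k(\rho)$ vanishes on $S_\rho$. Lemma 7 completes the proof. ∎

This proof used only one property of the class: it contains the testers of its own members.

**Corollary 10 (Every Class Can Be Repaired).** *Fix any discount function and any persistent schedule, computable or not. Every countable class $\mathcal M$ is contained in a countable class $\mathcal M'$ over which Thompson sampling is episodewise asymptotically optimal for every prior. In particular, the added environments may have arbitrarily small total prior mass.*

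*Proof.* For each ordered pair of members and each rational $\eta$, add the finitely many testers of Lemma 9. Repeat this countably often, and let $\mathcal M'$ be the union. The preceding proof applies to $\mathcal M'$. ∎

### 3.3 Resampling Too Often

Frequent resampling is known to obstruct exploration that needs a long sequence of consistent actions [RVK+18]. The next example is a version of the usual combination lock. We show that no additional hypotheses can overcome it.

**Example 11 (Locks).** Suppose that the schedule is not persistent. Then $q_J=1$ for all $J$, whereas $\Gamma_{t_{k+J}}/\Gamma_{t_k}\to0$ as $J\to\infty$ for each fixed $k$. So for every $j\ge1$ there are arbitrarily large $k$ with $\Gamma_{t_{k+j}}>\frac34\Gamma_{t_k}$.

For each $j$ choose such a $k$, and a time $v$ with $\Gamma_v<\frac14\Gamma_{t_k}$, so that the intervals $[t_k,v)$ are disjoint. Lock $j$ has *decisions* at the $j+1$ times $t_k,\dots,t_{k+j}$, and *payoff period* $[t_{k+j},v)$. Define environments $\mu$ and $\rho$ as follows.

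- If all decisions are $\alpha$, the lock is *opened*. Each step of its payoff period then pays $1$ in $\mu$ and $0$ in $\rho$.
- If the first $\beta$ is the $i$-th decision, each step of the payoff period pays $2^{-i}$ in both environments.
- Steps outside payoff periods pay $0$.

At a decision preceded only by decisions $\alpha$ in its lock, $\beta$ is strictly better than $\alpha$ in $\rho$. If the schedule is computable, then so are $\mu$ and $\rho$, because the strict inequalities can be verified by search. ∎

*Proof of Theorem 5, (iii) implies (i).* Suppose the schedule is not persistent, and take $\mu,\rho$ from Example 11. We first show that with positive $\mu^\pi$-probability no lock is ever opened.

Call a history *critical* if the next action is the last decision of a lock whose earlier decisions were all $\alpha$. Let $\pi'$ agree with $\pi$, except that it follows $\pi^*_\rho$ at critical histories. Under $\mu^{\pi'}$ no lock is opened, so $L_t(\rho)=1$ for all $t$. Hence, almost surely,
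$$
\inf_tw(\rho\mid x_{<t})=\frac{w(\rho)}{\sup_tZ_t}>0 .
$$
Every decision is made at a resampling time. For $c>0$, the probability that this infimum is at least $c$ and that lock $j$ reaches a critical history is therefore at most $(1-c)^j$. By the Borel–Cantelli lemma, $\mu^{\pi'}$-almost surely only finitely many critical histories occur.

Consequently there is a history $h$ with $\mu^{\pi'}(h)>0$ such that, with positive conditional probability, no critical history occurs from $h$ onwards. This conditional probability is the same for $\pi$, since the two policies agree away from critical histories. Moreover $\mu^\pi(h)>0$, because $\rho$ has positive posterior weight along $h$. Thus with some $\mu^\pi$-probability $p>0$, no lock is opened.

The $\mu$-optimal policy earns $1$ at every payoff step. An unopened lock loses at least $1/2$ per step in expectation, over a period of discount mass greater than $\Gamma_{t_k}/2$. So $\mathbb E[g_{t_k}]\ge p/4$ at the start of every lock, and (iii) fails. ∎

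### 3.4 Classes Without Testers

We now show that the richness of the class is essential in Theorem 5. In this subsection we assume $\gamma_t>0$ for all $t$. For $t\in I_k$ let $d_t:=\Gamma_t/\Gamma_{t_k}$.

**Example 12 (An Error That Is Never Tested).** A *block* is given by times $t_k<s<t_{k+1}\le u$ and occupies the steps $[t_k,u)$. Write $e:=t_{k+1}-1$ and $d:=d_s$. Take infinitely many disjoint blocks whose values of $d$ sum to at most $1/6$. Define $\mu$ and $\rho$ as follows.

- At step $t_k$, action $\beta$ pays $1-d$ in both environments. Action $\alpha$ pays $1$ in $\mu$ and $1-3d$ in $\rho$.
- A step $i\in[s,u)$ is governed by the action taken at time $\min\{i,e\}$. Action $\beta$ pays $1/2$. Action $\alpha$ pays $1$, except that in $\rho$ it pays $0$ if the block began with $\beta$.
- All other steps pay $1$.
- Overriding these rules, if in $\rho$ the block begins with action $\alpha$ and reward $0$, then the rest of the block pays $0$.

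Blocks do not affect one another. In $\mu$ it is strictly optimal to play $\alpha$ at $t_k$ and at $s,\dots,e$. In $\rho$, a block begun with $\alpha$ is worth at most $(1-3d)\Gamma_{t_k}$. A block begun with $\beta$ is worth at least $(1-d)^2\Gamma_{t_k}$, which is larger. So $\pi^*_\rho$ plays $\beta$ at $t_k$, and then again at $s,\dots,e$.

Run Thompson sampling over $\{\mu,\rho\}$ in $\mu$, with any prior. The steps $t_k,\dots,e$ lie in one episode. The agent therefore never begins a block with $\beta$ and then tries $\alpha$ at one of the steps $s,\dots,e$. Each block multiplies $L_t(\rho)$ by $1$ or by $1-3d$, so $L_t(\rho)\ge1/2$ forever. Hence
$$
w_k(\rho)\ge c:=\frac{w(\rho)}{w(\rho)+2w(\mu)}\qquad\text{for all }k.
$$
Whenever $\rho$ is sampled at $t_k$, the steps in $[s,u)$ pay $1/2$. Since $V^*_\mu(x_{<s})=1$, in every block
$$
\mathbb E[g_s]\ge\frac c2\Big(1-\frac{\Gamma_u}{\Gamma_s}\Big). \tag{9}
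$$
∎

**Proposition 13 (Arbitrary Countable Classes).** *Thompson sampling is asymptotically optimal in mean for every countable class and every prior if and only if the schedule is persistent and $\inf_td_t>0$.*

*Proof.* The argument of Section 3.3 applies to any class containing the two lock environments, so persistence is necessary.

Suppose $\inf_td_t=0$. Choose a sparse sequence of episodes whose last steps $e$ satisfy $\sum d_e\le1/6$. In Example 12 take $s=e$, and take $u$ with $\Gamma_u\le\Gamma_e/2$. Then (9) gives $\mathbb E[g_e]\ge c/4$ infinitely often.

Conversely, suppose that the schedule is persistent and $d_*:=\inf_td_t>0$. Fix $\mu,\rho\in\mathcal M$ and put $\Delta_t:=(V^*_\mu-V^{\pi^*_\rho}_\mu)(x_{<t})$. Since $V^{\pi^*_\mu}_\rho\le V^{\pi^*_\rho}_\rho$, Lemma 2(a) gives, for every $J$,
$$
\Delta_{t_k}\le D_{k,J}(\mu,\rho;\pi^*_\mu)+D_{k,J}(\mu,\rho;\pi^*_\rho)+2q_J .
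$$
So $\Delta_{t_k}$ vanishes on $S_\rho$ by Lemma 6. By the Bellman equations, $\Gamma_t\Delta_t$ is a nonnegative supermartingale under $\mu^{\pi^*_\rho}(\cdot\mid h_k)$. The maximal inequality gives $m_k(\rho)\le\eta+\Delta_{t_k}/(\eta d_*)$ for every $\eta>0$. Now apply Lemma 7. ∎

Consider the schedule (2), and suppose $\inf_t\Gamma_{t+1}/\Gamma_t>0$. This holds for geometric discounting and for $\gamma_t=e^{-\sqrt t}/\sqrt t$, the two discount functions used in [LLOH16]. Then $d_{t_{k+1}-1}=O(\varepsilon_{t_k})\to0$. Hence **[LLOH16, Thm. 4] fails on a class of two environments for every choice of $\varepsilon_t\to0$.** With a *constant* $\varepsilon_t=\varepsilon\in(0,1)$ we have $q_1\le\varepsilon<d_t$, and its conclusion holds in every countable class.

The faulty step in the original proof is the lower bound, at a time inside an episode, on the probability that the agent follows a given environment's optimal policy. That bound uses the posterior weight from the last resampling time. However, the actions taken since then may already rule out that this environment was sampled. In Example 12, once a block has begun with $\beta$, the conditional probability of following $\pi^*_\mu$ at step $s$ is zero.

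## 4 Regret

### 4.1 Setup

The *regret* of a policy $\pi$ in $\mu$ is
$$
R_m(\pi,\mu):=\sup_\sigma\mathbb E^\sigma_\mu\Big[\sum_{t\le m}r_t\Big]-\mathbb E^\pi_\mu\Big[\sum_{t\le m}r_t\Big].
$$
Following [LLOH16], we call $\mu$ *recoverable* if
$$
\sup_\sigma\Big|\mathbb E_\mu^{\pi^*_\mu}[V^*_\mu(x_{<t})]-\mathbb E^\sigma_\mu[V^*_\mu(x_{<t})]\Big|\to0 .
$$
We call the discount function *regular* if it is positive and nonincreasing and $H_t(\varepsilon)=o(t)$ for every $\varepsilon>0$.

We use the following result [LLOH16, Thm. 11]. *If the discount function is regular, $\mu$ is recoverable, and a policy $\pi$ satisfies $\mathbb E^\pi_\mu[(V^*_\mu-V^\pi_\mu)(x_{<t})]\to0$, then $R_m(\pi,\mu)=o(m)$.* This result concerns arbitrary policies, and its proof does not involve the step discussed in Section 3.4.

### 4.2 Sublinear Regret from Few Samples

**Corollary 14 (Arbitrarily Few Samples Suffice).** *Let $n$ and $f$ be computable nondecreasing functions on the positive integers, with $1\le n(m)\to\infty$ and $f(t)\ge t$. There is a computable schedule for which Thompson sampling over $\mathcal M_{\rm comp}$, with any prior, has the following properties.*

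*(a) It draws at most $n(m)$ samples during the first $m$ steps.*

*(b) For every computable $\mu$, $\ \mathbb E^\pi_\mu\big[\max_{t\le s\le f(t)}g_s\big]\to0$ as $t\to\infty$.*

*(c) If the discount function is regular, then $R_m(\pi,\mu)=o(m)$ for every recoverable computable $\mu$.*

*Proof.* Given $t_k$, search for a time $t_{k+1}>f(t_k)$ with $n(t_{k+1})\ge k+1$ and $\Gamma_{t_{k+1}}<\Gamma_{t_k}/2$. The resulting schedule is computable and persistent, and it satisfies (a). If $t\in I_k$, then $f(t)\le f(t_{k+1})<t_{k+2}$. So $[t,f(t)]$ meets at most two episodes, and Theorem 5 gives (b). Part (c) follows from the result quoted in Section 4.1. ∎

### 4.3 Linear Regret in a Subclass

**Example 15 (Removing False Hypotheses Causes Linear Regret).** Let $\gamma_t=2^{-t}$, which is regular, and use the schedule (2) with $\varepsilon_t=(t+1)^{-4}$. Episode $k$ has length $\lceil4\log_2(t_k+1)\rceil$. In Example 12, make each episode with $t_k\ge6$ a block, with
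$$
s=t_k+\lceil2\log_2(t_k+1)\rceil,\qquad u=t_{k+1}.
$$
Then $d\le(t_k+1)^{-2}$, and these numbers sum to at most $1/6$.

The environment $\mu$ is now a two-armed bandit with time-varying means, in which $\alpha$ always pays $1$. Thus $V^*_\mu\equiv1$, and $\mu$ is recoverable. The intervals $[s,u)$ have density $1/2$, and the agent loses at least $c/2$ in expectation at each of their steps. Over the class $\{\mu,\rho\}$, for every prior,
$$
\liminf_{m\to\infty}R_m(\pi,\mu)/m\ge c/4>0 .
$$
This contradicts [LLOH16, Cor. 15].

Both environments and the schedule are computable. Move any positive amount of prior mass to the remaining computable environments, giving each a positive weight. By Theorem 5, the same algorithm with the same schedule then has regret $o(m)$ in $\mu$. ∎

## 5 Discussion

Thompson sampling can fail by resampling too often or too rarely, and the two failures behave differently. The first survives every enlargement of the class. The second can always be removed by adding hypotheses, and for computable schedules the class of all computable environments already contains the ones needed. Asymptotic optimality of Thompson sampling is therefore not inherited by subclasses. The class supplies the agent's experiments as well as its candidate explanations, so discarding hypotheses known to be false can do harm.

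Corollary 14(b) lies between convergence in mean and almost sure convergence. Replacing $f(t)$ by infinity would give almost sure convergence. We obtain every computable $f$, but with a schedule that depends on $f$. We give no rates. A tester may have very small prior weight, so it may take many episodes to be sampled.

Several questions remain open. Our testers use the schedule, and we do not know whether Theorem 5 holds for incomputable schedules. They also make deterministic choices from two-sided approximations of values. The proof therefore does not directly cover lower semicomputable semimeasures, or the classes defined by randomized reflective oracles in [LTF16, WHLT25]. For the latter, with a positive discount function, Proposition 13 provides the required single-agent guarantee once $\varepsilon_t$ is held constant.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $x_{<t}$ | history before step $t$ |
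| $\Gamma_t$, $H_t(\varepsilon)$ | remaining discount mass, effective horizon |
| $t_k$, $I_k$ | $k$-th resampling time, $k$-th episode |
| $h_k$, $w_k$, $\rho_k$ | history, posterior and sample at time $t_k$ |
| $\mu$, $\pi$ | true environment, Thompson sampling policy |
| $g_t$ | value gap of $\pi$ at step $t$ |
| $q_J$ | largest fraction of discount mass left after $J$ episodes |
| $d_t$ | $\Gamma_t/\Gamma_{t_k}$, for $t\in I_k$ |
| $L_t(\nu)$, $Z_t$ | likelihood ratio of $\nu$ to $\mu$, and its prior average |
| $S_\nu$ | event that $\nu$ survives |
| $D_{k,J}(\nu,\nu';\sigma)$ | total variation distance over $J$ episodes from $h_k$, under $\sigma$ |
| $m_k(\rho)$ | expected largest gap of $\pi^*_\rho$ during episode $k$ |

## B Omitted Proofs

*Proof of Lemma 2.* For (a), the normalized reward collected before time $u$ lies in $[0,1]$, so its two expectations differ by at most $D_u(h)$. The remaining reward lies in $[0,\Gamma_u/\Gamma_t]$.

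Let $P:=\nu^\sigma(\cdot\mid h)$ and $Q:=\rho^\sigma(\cdot\mid h)$. For a history $b$ and a continuation $z$ of $b$ through step $u-1$,
$$
P(bz)-Q(bz)=P(b)\big(P(z\mid b)-Q(z\mid b)\big)+\big(P(b)-Q(b)\big)Q(z\mid b).
$$
For (b), isolate the first term on the right, take absolute values, and sum over $b\in B$ and $z$. This term sums to $2\sum_bP(b)D_u(b)$. Since $B$ is prefix-free, each of the other two terms sums to at most $2D_u(h)$.

For (c), take absolute values in the same identity, sum over all $b$ of length $s-1$ and all $z$, and divide by two. ∎

*Proof of Lemma 6.* By the triangle inequality we may assume $\nu'=\mu$. Put $\sigma:=\pi^*_\rho$, $S:=S_\nu\cap S_\rho$, and $D_{k,J}:=D_{k,J}(\mu,\nu;\sigma)$. We use induction on $J$.

For $J=1$ we use the classical Hellinger argument [Kak48]. Let
$$
\chi_k^2:=\sum_z\pi(z\mid h_k)\Big(\sqrt{\mu(z\mid h_k)}-\sqrt{\nu(z\mid h_k)}\Big)^2,
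$$
where $z$ ranges over the outcomes of episode $k$. With $\ell_k:=\sqrt{L_{t_k}(\nu)}$,
$$
\mathbb E[\ell_{k+1}\mid h_k]=\ell_k\,(1-\chi_k^2/2).
$$
Summing over $k$ gives $\mathbb E\sum_k\ell_k\chi_k^2\le2$. Thus $\chi_k\to0$ almost surely on $S_\nu$. By (1), $\pi(z\mid h_k)\ge w_k(\rho)\sigma(z\mid h_k)$. Total variation is bounded by the Hellinger distance in this normalization, so $w_k(\rho)D_{k,1}^2\le\chi_k^2$. Since $w_k(\rho)$ has a positive limit on $S$, the distance $D_{k,1}$ vanishes on $S$.

For the induction step, Lemma 2(c) gives $D_{k,J+1}\le D_{k,1}+Y_k$, where $Y_k:=\mathbb E^\sigma_\mu[D_{k+1,J}\mid h_k]$. By (1), $w_k(\rho)Y_k\le\mathbb E[D_{k+1,J}\mid h_k]$. Hence
$$
\mathbb E\big[w_k(\nu)w_k(\rho)^2\,Y_k\big]\le\mathbb E\big[w_k(\nu)w_k(\rho)\,D_{k+1,J}\big].
$$
The integrand on the right is bounded. It vanishes on $S$ by the induction hypothesis, and off $S$ because $w_k(\nu)w_k(\rho)\to0$ there. So both sides tend to zero. Since $w_k(\nu)w_k(\rho)^2$ has a positive limit on $S$, it follows that $Y_k$ vanishes on $S$. ∎

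*Proof of Lemma 7.* We work on the probability space that includes the samples. Let
$$
M_k:=\max_{t\in I_k}\big(V^*_\mu-V_\mu^{\pi^*_{\rho_k}}\big)(x_{<t}),
\qquad\text{so that}\qquad
\mathbb E[M_k]=\sum_{\rho\in\mathcal M}\mathbb E[w_k(\rho)m_k(\rho)].
$$
Each summand tends to zero, because $m_k(\rho)$ vanishes on $S_\rho$ and $w_k(\rho)\to0$ off $S_\rho$. By (3), the summands are dominated by $w(\rho)/w(\mu)$. Hence $\mathbb E[M_k]\to0$.

For $t\in I_k$ define
$$
A_t:=V^*_\mu(x_{<t})-\frac1{\Gamma_t}\Big(\sum_{i=t}^{t_{k+1}-1}\gamma_ir_i+\Gamma_{t_{k+1}}V^*_\mu(h_{k+1})\Big).
$$
The agent follows $\pi^*_{\rho_k}$ until the episode ends, and $V^*_\mu(h_{k+1})\ge V_\mu^{\pi^*_{\rho_k}}(h_{k+1})$. Therefore
$$
\mathbb E[A_t\mid x_{<t},\rho_k]\le\big(V^*_\mu-V_\mu^{\pi^*_{\rho_k}}\big)(x_{<t})\le M_k .
$$
Telescoping over $J$ further episodes, and using $\Gamma_{t_{k+J+1}}/\Gamma_t\le q_J$, gives
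$$
V^*_\mu(x_{<t})-\frac1{\Gamma_t}\sum_{i\ge t}\gamma_ir_i\le A_t+\sum_{j=1}^J\frac{\Gamma_{t_{k+j}}}{\Gamma_t}A_{t_{k+j}}+q_J .
$$
Take conditional expectations and use the tower property. For every $t\in I_k$,
$$
g_t\le\mathbb E[M_k+\dots+M_{k+J}\mid x_{<t}]+q_J .
$$
For fixed $k$, the conditional expectation on the right is a nonnegative martingale in $t$. By Doob's maximal inequality, for every $\eta>0$,
$$
\mathbb P\Big[\max_{t\in I_k}g_t>\eta+q_J\Big]\le\frac{\mathbb E[M_k+\dots+M_{k+J}]}{\eta}\to0\quad\text{as }k\to\infty .
$$
Since $q_J\to0$, the maximum tends to zero in probability. It is bounded, so it also tends to zero in mean. ∎
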